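\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{property}[theorem]{Property}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{{\rm tr}}
\newcommand{\op}{{\rm op}}

\title{All-order expansions and recovery from logarithmically many particles for classical solutions to master equations with analytic data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study $N$-particle systems and master equations for generalized mean field control and for mean field games of controls, potential or not. The individual and common noises are additive and may vanish. The data are real analytic, with derivatives that are bounded when the momentum is bounded. We show that a Lipschitz estimate on the particle systems, uniform in large $N$, is equivalent to classical solvability, with bounded derivatives, of the master equations for the value and its gradient. The solution is then analytic on the Wasserstein space. The estimate holds on short horizons, and on every horizon for a class of displacement convex or monotone problems. Whenever it holds, the particle solution has an expansion in $1/N$ whose remainder after $k$ terms is at most $(Ck/N)^k$. Consequently, at sub-Gaussian measures, an explicit linear combination of averaged solutions with $O(\log(1/\varepsilon))$ particles gives the mean field value and its gradient within $\varepsilon$, whereas a single particle system generally needs $N$ of order $1/\varepsilon$. No rule based on the same averages improves on the logarithm. For games that interact through positions, the same hypotheses yield for large $N$ a classical solution to the closed-loop Nash system, with an expansion of the same kind, even without noise.
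\end{abstract}

\section{Introduction}
\subsection{Context and motivation}
Fix $T>0$ and constant $d\times d$ matrices $\sigma,\sigma_0$, which may be singular or zero. Put $a=\sigma\sigma^\top$, $a_0=\sigma_0\sigma_0^\top$ and, for $x\in(\R^d)^N$,
\[
 \mu_x:=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad
 \Delta_N:=\frac12\sum_{i=1}^N\tr(aD^2_{x_ix_i})+\frac12\sum_{i,j=1}^N\tr(a_0D^2_{x_ix_j}).
\]
Our starting point is the HJB equation
\begin{equation}\label{HJBN}
 \partial_tV_N+\Delta_NV_N+\mathcal H\Big(\frac1N\sum_{i=1}^N\delta_{(x_i,ND_{x_i}V_N)}\Big)=0,\qquad V_N(T,x)=U(\mu_x),
\end{equation}
in which $\mathcal H$ is a function of the joint law of position and momentum. Its mean field limit is
\begin{equation}\label{HJB}
 \partial_tV+\mathcal AV+\mathcal H\big((Id,\partial_\mu V(t,\mu,\cdot))\sharp\mu\big)=0,\qquad V(T,\mu)=U(\mu),
\end{equation}
where $\mathcal A$, the generator of the two noises, is written out in Section \ref{sec2}. We also consider the master equation of a mean field game of controls,
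\begin{equation}\label{ME}
 \partial_t\mathcal V+\mathcal A\mathcal V+H(y,D_y\mathcal V,\tilde\mu)
 +\int D_pH\big(y',D_y\mathcal V(t,y',\mu),\tilde\mu\big)\cdot\partial_\mu\mathcal V(t,y,\mu,y')\,\mu(dy')=0,
\end{equation}
with $\tilde\mu=(Id,D_y\mathcal V(t,\cdot,\mu))\sharp\mu$ and $\mathcal V(T,y,\mu)=G(y,\mu)$.

Liao and Mou \cite{LM} proved that $0\le D^2V_N\le C/N$ when $U$ is displacement convex and $\mathcal H$ is displacement convex in position and concave in momentum. From this they obtained global classical solutions to \eqref{HJB} and to the potential case of \eqref{ME}, and the bound $|V_N(t,x)-V(t,\mu_x)|\le C/N$. They also proposed to approximate $\partial_\mu V$, and hence the optimal feedback, by integrating $ND_{x_1}V_N$ against $\mu^{\otimes(N-1)}$. The rate they prove for this is algebraic and no better than $N^{-1/2}$ \cite[Proposition 7.2]{LM}.

The order $1/N$ is sharp for $V_N$ itself. Reaching accuracy $\varepsilon$ with one particle system therefore means solving a PDE in dimension of order $d/\varepsilon$. We ask how many particles are really needed to determine the solution of a master equation.

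Suppose that the data are analytic (Assumption \ref{ass}) and that the particle systems obey a uniform estimate of the kind proved in \cite{LM} (Property \ref{lip}). We show that, for sub-Gaussian $\mu$, bounded $y$, every $k\ge1$ and every large enough integer $L$,
\begin{equation}\label{formula}
 \bigg|V(t,\mu)-\sum_{j=1}^k\frac{(-1)^{k-j}j^k}{j!\,(k-j)!}\int V_{jL}(t,y,\cdot)\,d\mu^{\otimes(jL-1)}\bigg|\le\Big(\frac CL\Big)^k.
\end{equation}
Here neither $C$ nor the threshold for $L$ depends on $k$. The same formula recovers $\partial_\mu V$, $\mathcal V$ and $D_y\mathcal V$ from the corresponding particle systems. Thus $O(\log(1/\varepsilon))$ particles suffice, and this order is optimal among rules that use these averages. Behind \eqref{formula} are two results under the same hypotheses: the solution to the master equation is analytic, and the particle solutions have a complete expansion in $1/N$ with factorial bounds.

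The method also applies to the closed-loop Nash system
\begin{equation}\label{Nash}
 \partial_tv_i+\Delta_Nv_i+H(x_i,D_{x_i}v_i,\mu_x)+\sum_{j\ne i}D_pH(x_j,D_{x_j}v_j,\mu_x)\cdot D_{x_j}v_i=0,\qquad v_i(T,x)=G(x_i,\mu_x),
\end{equation}
in which the players interact through their positions. Under the same hypotheses we solve \eqref{Nash} on $[0,T]$ for large $N$, and expand the solution to all orders. This includes deterministic games.

These results have definite restrictions. Analyticity is much stronger than the smoothness assumed in \cite{LM}, and quadratic growth in the position is excluded. We do not treat Nash systems with interaction through the controls, and we do not claim uniqueness for \eqref{Nash}.

\subsection{Our approach and related literature}
We measure a function of $N$ particles by the sum of its Taylor coefficients on a polydisc. In this norm the mean field scaling is automatic and constants do not depend on $N$. The first step turns an operator norm bound on the Riccati matrix into an entrywise bound, by taking commutators with the projections on single particles. A scalar majorant equation then controls all higher derivatives. The second step uses that $\Delta_N$ acts on functions of the empirical measure exactly as $\mathcal A+N^{-1}\mathcal B$, with $\mathcal B$ of second order. Each power of $1/N$ costs two derivatives and gains one integration in time, which produces a factor $k!$. The third step expands the sampling error in the same form, after which extrapolation cancels the first $k-1$ corrections. Convexity serves only to verify the initial estimate.

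The rate $1/N$ was obtained for games in \cite{CDLL} and for control in \cite{GPW,JL,CJMS,LM}. Sharp rates for less regular data are in \cite{DDJ,Mu}. Fluctuations and sharp propagation of chaos are studied in \cite{DLR,AL}. The closest antecedent of our expansion is \cite{CST}, where the weak error of uncontrolled McKean--Vlasov particles is expanded to any fixed order and Romberg extrapolation is applied. Asymptotic series for finite-dimensional HJB equations with small viscosity go back to \cite{FS}, and extrapolation of Bernstein polynomials to \cite{Bu}. We do not know of an earlier expansion for \eqref{HJBN} or \eqref{Nash} with constants controlled in the order. That control is what makes the number of particles logarithmic.

Several tools are borrowed. The Riccati estimate and the averaging in \eqref{formula} come from \cite{LM}, and displacement monotonicity is used as in \cite{GMMZ}. Regularity on the Wasserstein space is deduced from particle estimates in \cite{GM,JM}. Propagation of analyticity along smooth solutions is classical in finite dimension \cite{AM}, and our weighted Cauchy estimates are those of Nagumo \cite{Na}. The estimates on Nash systems in \cite{CDLL,CJR,JM} use nondegenerate individual noise. Without noise such systems can be ill posed \cite{BS}, and the Cauchy--Kovalevskaya theorem gives local solutions \cite{PC}. In \eqref{Nash} the terms that lose a derivative carry a factor $1/N$, which lets us cover the whole horizon.

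Section \ref{sec2} states the results and Section \ref{sec3} develops the calculus. Section \ref{sec4} proves analyticity. Section \ref{sec5} constructs the expansions and solves the Nash system. Section \ref{sec6} proves the recovery formula and the lower bounds.

\section{Notations, assumptions and main results}\label{sec2}
We use the Wasserstein derivative $\partial_\mu$ of \cite[Chapter 5]{CD}. A \emph{field} is a continuous map $F(y,\mu)$ from $\R^d\times\mathcal P_2(\R^d)$ to a Euclidean space. Functions of $\mu$ alone are fields. We write
\[
 F|_N(x):=\big(F(x_i,\mu_x)\big)_{1\le i\le N}.
\]
This map is \emph{equivariant}: permuting the variables permutes the entries. For a field $\beta$ with values in $\R^d$, define componentwise
\begin{align*}
 \mathcal AF&:=\tfrac12\tr\big((a+a_0)D^2_{yy}F\big)+\int\Big[\tfrac12\tr\big((a+a_0)D_{y'}\partial_\mu F\big)+\tr\big(a_0D_y\partial_\mu F\big)\Big](y,\mu,y')\,\mu(dy')\\
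 &\qquad+\tfrac12\iint\tr\big(a_0\partial^2_{\mu\mu}F\big)(y,\mu,y',y'')\,\mu(dy')\mu(dy''),\\
 \mathcal BF&:=\tr\big(aD_y\partial_\mu F\big)(y,\mu,y)+\tfrac12\int\tr\big(a\,\partial^2_{\mu\mu}F\big)(y,\mu,y',y')\,\mu(dy'),\\
 \mathcal T_\beta F&:=\beta(y,\mu)\cdot D_yF+\int\beta(y',\mu)\cdot\partial_\mu F(y,\mu,y')\,\mu(dy'),\qquad
 \mathcal DF:=\partial_\mu F(y,\mu,y).
\end{align*}
If $F$ has bounded continuous derivatives of orders one and two, the chain rule gives
\begin{equation}\label{chain}
 \Delta_N(F|_N)=\big(\mathcal AF+N^{-1}\mathcal BF\big)|_N,\qquad \beta|_N\cdot D(F|_N)=(\mathcal T_\beta F)|_N,
\end{equation}
where $\beta\cdot D$ stands for $\sum_j\beta_j\cdot D_{x_j}$.

We treat control problems and games through one system. Its unknown is $w=(w_i)_{i\le N}$, where $w_i=(v_i,p_i)\in\R\times\R^d$ consists of a value and a momentum. Let $b$ and $g=(g^v,g^p)$ be fields over the phase space $\R^{2d}$, and let $\Phi=(\Phi^v,\Phi^p)$ be a field over $\R^d$. The particle system is
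\begin{equation}\label{PN}
 \partial_tw+\Delta_Nw+\mathcal S_N(w)=0,\quad w(T)=\Phi|_N,\qquad \mathcal S_N(w):=b|_N(x,p)\cdot Dw+g|_N(x,p).
\end{equation}
The corresponding master equation, for $W=(W^v,W^p)$, is
\begin{equation}\label{M}
 \partial_tW+\mathcal AW+\mathcal S(W)=0,\quad W(T)=\Phi,\qquad \mathcal S(W):=\mathcal T_{b[W]}W+g[W].
\end{equation}
Here $b[W](y,\mu):=b\big(y,W^p(y,\mu),(Id,W^p(\cdot,\mu))\sharp\mu\big)$, and likewise for $g$. Note that $\mathcal S_N(W|_N)=\mathcal S(W)|_N$. There are two main cases.
\begin{itemize}
\item \emph{The control case:} $b=\partial_{\tilde\mu}\mathcal H^{(p)}$, $g=\big(\mathcal H-\int p\cdot b\,d\tilde\mu,\ \partial_{\tilde\mu}\mathcal H^{(x)}\big)$ and $\Phi=(U,\partial_\mu U)$. The superscripts denote the momentum and position components of $\partial_{\tilde\mu}\mathcal H$.
\item \emph{The game case:} $b=D_pH$, $g=(H-p\cdot D_pH,\ D_yH)$ and $\Phi=(G,D_yG)$.
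\end{itemize}

Next we introduce the norms. For a smooth scalar function $f$ of finitely many variables, set
\[
 |f|_{(n)}:=\sum_{|\alpha|=n}\frac{\sup|\partial^\alpha f|}{\alpha!},\qquad
 [f]_r:=\sum_{n\ge1}|f|_{(n)}r^n,\qquad \|f\|_r:=\sup|f|+[f]_r,
\]
and $\|f\|'_r:=\partial_r[f]_r$, $\|f\|''_r:=\partial^2_r[f]_r$, $\|f\|^+_r:=\|f\|_r+\|f\|'_r$. For vector-valued maps we take the maximum over scalar components. For a field $F$ we take the supremum over $N$ of the quantity for $F|_N$.

We call $F$ \emph{analytic} if $[F]_r<\infty$ for some $r>0$. A field over $\R^{2d}$ is \emph{locally analytic} if for every $R$ this holds, with some $r>0$, when the suprema are restricted to $\max_i|p_i|<R$. Fields over $\R^{2d}$ are only ever evaluated at bounded momenta.

For example, if the gradients of $\phi$ and $\psi$ extend to bounded holomorphic functions on a complex strip, then $\phi\big(y,\int\psi(y,y')\mu(dy')\big)$ is analytic. The Hamiltonians $-\frac12\int|p|^2d\tilde\mu$ and $-|\int\psi(x)^\top p\,d\tilde\mu|^2$, with $\psi$ as before and bounded, are locally analytic.

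\begin{assumption}\label{ass}
$\Phi$ is analytic and $b,g$ are locally analytic. Moreover $\Phi^p$ is bounded, and $g^p$ is bounded when the momenta are bounded.

In the control case we assume that $U$ is analytic and $\mathcal H$ is $\mathcal C^1$ and locally analytic. In the game case we assume the same of $G$ and $H$. By Lemmas \ref{calc} and \ref{ops}, these conditions imply the preceding ones.
\end{assumption}

A classical solution to \eqref{PN} is \emph{regular} if it is smooth in $x$, and $p$ and all $x$-derivatives of $w$ of positive order are bounded and jointly continuous.

\begin{property}\label{lip}
There are $K$ and $N_0$ such that, for all $N\ge N_0$, \eqref{PN} has a regular solution $w^N$ on $[0,T]$ with $\max_i|p^N_i|\le K$ and $|Dw^N|_\op\le K$. Here $|\cdot|_\op$ is the Euclidean operator norm.
\end{property}

In the control case this amounts to $|ND_{x_i}V_N|\le C$ and $|D^2V_N|_\op\le C/N$. Constants denoted by $C$, $c$ and $r$ may depend on the data, $T$ and $K$, but never on $N$, $k$ or $t$. Our first result characterizes Property \ref{lip}.

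\begin{theorem}\label{T1}
Suppose Assumption \ref{ass}. The following are equivalent.
\begin{enumerate}
\item Property \ref{lip} holds.
\item Equation \eqref{M} has a classical solution $W$ on $[0,T]$ such that $W^p$ and the derivatives of $W$ of orders one and two in $(y,\mu)$ are bounded and jointly continuous.
\item Equation \eqref{M} has such a solution with $\sup_t[W(t)]_r<\infty$ for some $r>0$.
\end{enumerate}
The solution in item 2 is unique. In the control case $w^N_i=(V_N,ND_{x_i}V_N)$ and $W=(V,\partial_\mu V)$, where $V_N$ and $V$ solve \eqref{HJBN} and \eqref{HJB}. In the game case $W=(\mathcal V,D_y\mathcal V)$, where $\mathcal V$ solves \eqref{ME}.
\end{theorem}

Property \ref{lip} can be checked on the data in the following situations. The second is essentially \cite[Theorem 2.3]{LM}.

\begin{proposition}\label{suff}
Suppose Assumption \ref{ass}. Property \ref{lip} holds with $N_0=1$ if $T$ is small. It holds with $N_0=1$ for every $T$ if $g^p$ is bounded and one of the following is true.
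\begin{enumerate}
\item In the control case, $U$ is displacement convex, and $\mathcal H$ is displacement convex in $x$ and displacement concave in $p$.
\item In the game case, $H=H_0(y,p)+f(y,\mu)$, where $\mu$ is the position marginal, $H_0$ is convex in $y$ and concave in $p$, and $f,G$ are displacement monotone.
\end{enumerate}
\end{proposition}

The proof uses these conditions only through $b$, $g^p$ and $\Phi^p$. Hence it also covers the potential games of controls of \cite{LM}, for which these three fields are those of a control problem.

\begin{theorem}\label{T2}
Suppose Assumption \ref{ass} and Property \ref{lip}. There are $r>0$ and fields $W^{(j)}(t)$, with $W^{(0)}=W$ and $\|W^{(j)}(t)\|_r\le C^jj!$ for $j\ge1$, such that
\begin{equation}\label{exp}
 \bigg\|w^N(t)-\sum_{j=0}^{k-1}N^{-j}\,W^{(j)}(t)|_N\bigg\|_r\le\Big(\frac{Ck}N\Big)^k,\qquad k\ge1,\ N\ge N_0,\ t\in[0,T].
\end{equation}
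In particular, truncation at a suitable $k$ proportional to $N$ leaves an error at most $Ce^{-cN}$.
\end{theorem}

Let $\mathcal P^\kappa$ be the set of $\mu$ with $\int e^{|x|^2/\kappa^2}\mu(dx)\le3$, and put
\[
 \bar w^N(t,y,\mu):=\int w^N_1(t,y,x_2,\dots,x_N)\,\mu(dx_2)\cdots\mu(dx_N).
\]

\begin{theorem}\label{T3}
Suppose Assumption \ref{ass} and Property \ref{lip}, and let $\kappa>0$. There is $C=C(\kappa)$ such that, for all integers $k\ge1$ and $L\ge N_0$,
\begin{equation}\label{rec}
 \bigg|W(t,y,\mu)-\sum_{j=1}^k\frac{(-1)^{k-j}j^k}{j!\,(k-j)!}\,\bar w^{jL}(t,y,\mu)\bigg|\le\Big(\frac CL\Big)^k,\qquad t\in[0,T],\ |y|\le\kappa,\ \mu\in\mathcal P^\kappa.
\end{equation}
With a fixed $L\ge\max(N_0,eC)$ and $k=\lceil\log(1/\varepsilon)\rceil$, the error is at most $\varepsilon$ and the largest system has $O(\log(1/\varepsilon))$ particles.
\end{theorem}

The orders of growth in these two theorems are sharp, already for $\mathcal H=0$.

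\begin{proposition}\label{lower}
Consider the control case with $\mathcal H=0$, $\sigma=I_d$, $\sigma_0=0$ and $T=1$. Then Property \ref{lip} holds for every analytic $U$, uniformly over $\|U\|_1\le1$. Moreover:
\begin{enumerate}
\item There is an analytic $U$ with $|W^{(k)}(0,0,\delta_0)|\ge k!$ for all $k$.
\item For every $N$ there is $U$ with $\|U\|_1\le1$ such that $\bar w^n(0,0,\delta_0)=0$ for all $n\le N$, while $V(0,\delta_0)\ge e^{-4N}$.
\item For every $N$ there is $U$ with $\|U\|_1\le1$ such that $V_n\equiv0$ for all $n\le N$, while $V(0,\mu)\ge\exp(-C_dN^{1+1/d})$ for $\mu$ uniform on $[0,2\pi]^d$.
\end{enumerate}
\end{proposition}

By comparison with $U=0$, any rule that uses the averages $\bar w^n(t,y,\mu)$ at the given point needs $c\log(1/\varepsilon)$ particles in the worst case. Even a rule that knows the particle systems completely needs $c(\log(1/\varepsilon))^{d/(d+1)}$. Our last result concerns closed-loop equilibria.

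\begin{theorem}\label{T4}
Suppose Assumption \ref{ass} and Property \ref{lip} in the game case, and let $H$ depend on $\tilde\mu$ only through its position marginal. For any $\sigma$ and $\sigma_0$ there is $N_1$ such that \eqref{Nash} has a classical solution on $[0,T]$ for all $N\ge N_1$. The maps $\hat w^N_i:=(v_i,D_{x_i}v_i)$ satisfy the conclusions of Theorems \ref{T2} and \ref{T3}, with $N_1$ in place of $N_0$, the same $W^{(0)}$, and their own fields $W^{(j)}$, $j\ge1$.
\end{theorem}

\section{The analytic calculus for particle systems}\label{sec3}
Assumption \ref{ass} is in force from now on.

\begin{lemma}\label{calc}
Let $f,h$ be smooth scalar functions and let $u$ take values in the domain of $f$.
\begin{enumerate}
\item $\|fh\|_r\le\|f\|_r\|h\|_r$ and $\|fh\|^+_r\le\|f\|^+_r\|h\|^+_r$.
\item $\sum_{l_1,\dots,l_n}\|\partial_{l_1}\cdots\partial_{l_n}f\|_r=\partial_r^n[f]_r\le n!\,\eta^{-n}[f]_{r+\eta}$ for $n\ge1$ and $\eta>0$.
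\item If $[u]_r\le\rho$, then $[f\circ u]_r\le[f]_\rho$. If $\phi(r)=\sum_{n\ge1}\phi_nr^n$ is a formal series with $|u|_{(n)}\le\phi_n$, then $|f\circ u|_{(n)}$ is at most the coefficient of $r^n$ in $[f]_{\phi(r)}$.
\item $[f]_{\theta r}\le\theta[f]_r$ for $\theta\in[0,1]$. Both $[\cdot]_r$ and $\|\cdot\|_r$ are lower semicontinuous under pointwise convergence.
\end{enumerate}
\end{lemma}
\begin{proof}
The Taylor coefficients of a product or a composition are polynomials, with nonnegative coefficients, in the Taylor coefficients of the two functions. Replacing each of these by the supremum of its modulus gives items 1 and 3. Item 2 follows from $\sum_l|\partial_lf|_{(n)}=(n+1)|f|_{(n+1)}$ and Taylor's formula for the series $[f]_r$, whose coefficients are nonnegative. The first part of item 4 is clear. Finally, pointwise convergence with $[\cdot]_r$ bounded implies local uniform convergence of all derivatives, and Fatou's lemma applies.
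\end{proof}

Let $f$ be equivariant, and let $\alpha=(\alpha_0,\dots,\alpha_n)\ne0$ with $\alpha_1,\dots,\alpha_n\ne0$. The last $n$ multi-indices can be placed on any $n$ of the particles $2,\dots,N$ without changing the supremum. Hence, for each scalar component,
\begin{equation}\label{sym}
 \binom{N-1}n\frac{r^{|\alpha|}}{\alpha!}\sup\big|\partial^{\alpha_0}_{x_1}\partial^{\alpha_1}_{x_2}\cdots\partial^{\alpha_n}_{x_{n+1}}f_1\big|\le[f]_r.
\end{equation}
In particular, using Schur's test for the second bound,
\begin{equation}\label{blocks}
 |D_{x_j}f_i|\le Cr^{-1}[f]_r(\delta_{ij}+N^{-1}),\qquad |Df|_\op\le Cr^{-1}[f]_r.
\end{equation}
It follows that a function given only at the pairs $(x_1,\mu_x)$, with $[\cdot]_r$ finite, is Lipschitz for $|\cdot|+\mathcal W_1$ and extends uniquely to a field. We use this extension without further mention.

\begin{lemma}\label{comp}
For large $N$ of the form $n!$, let $f^N(t,\cdot)$ be equivariant with
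\[
 |f^N_1(t,0)|+[f^N(t)]_r\le C,\qquad|\partial_tf^N_1(t,x)|\le C\Big(1+|x_1|+\int|y|\,d\mu_x\Big).
\]
Along a subsequence there are fields $F(t)$ with the following properties.
\begin{enumerate}
\item All derivatives of $F$ in $(y,\mu)$ exist and are jointly continuous, also in $t$.
\item Let $x\in(\R^d)^M$ and $x^N:=(x,\dots,x)\in(\R^d)^N$. At $(t,x^N)$, uniformly in $i$,
\[
 (f^N-F|_N)_i\to0,\qquad\sum_j|D_{x_j}(f^N-F|_N)_i|\to0,\qquad\big(\Delta_Nf^N-(\mathcal AF)|_N\big)_i\to0.
\]
\item $[F(t)]_\rho\le\liminf[f^N(t)]_\rho$ and $\|F(t)\|_\rho\le\liminf\|f^N(t)\|_\rho$ for every $\rho$.
\end{enumerate}
Moreover, every analytic field has derivatives of all orders. Their entries satisfy, for $n+|\gamma|\ge1$,
\begin{equation}\label{fact}
 \big|\partial_y^{\gamma_0}\partial_{y_1}^{\gamma_1}\cdots\partial_{y_n}^{\gamma_n}\partial^n_\mu F(y,\mu,y_1,\dots,y_n)\big|\le[F]_r\,n!\,\gamma_0!\cdots\gamma_n!\,(2/r)^{n+|\gamma|}.
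\end{equation}
\end{lemma}
\begin{proof}
Fix $t$ and consider $\varphi^N_\alpha:=N^n\partial^{\alpha_0}_{x_1}\cdots\partial^{\alpha_n}_{x_{n+1}}f^N_1$, with $\alpha$ as in \eqref{sym} or $\alpha=0$. It is a function of $\mathbf y=(x_1,\dots,x_{n+1})$ and of the empirical measure of the other variables. By \eqref{sym}, its gradient is $O(1)$ in $\mathbf y$ and $O(1/N)$ in each other variable. Thus it is Lipschitz for $|\cdot|+\mathcal W_1$, uniformly in $N$. Extend it to all measures with the same Lipschitz constant. By separability and a diagonal argument, all $\varphi^N_\alpha$ converge along one subsequence to Lipschitz limits $\varphi_\alpha$.

The fundamental theorem of calculus in $\mathbf y$ passes to the limit. Now apply it to the other variables, moving them along the segments between independent samples of a square integrable pair $(\xi_0,\xi_1)$. With $\xi_\theta=(1-\theta)\xi_0+\theta\xi_1$, the law of large numbers gives
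\[
 \varphi_\alpha(\mathbf y,{\rm Law}\,\xi_1)-\varphi_\alpha(\mathbf y,{\rm Law}\,\xi_0)=\sum_{l=1}^d\int_0^1\E\big[\varphi_{(\alpha,e_l)}(\mathbf y,\xi_\theta,{\rm Law}\,\xi_\theta)(\xi_1-\xi_0)_l\big]d\theta.
\]
Hence the $\varphi_\alpha$ are the successive derivatives of $F(t):=\varphi_0$.

Choose one subsequence for all rational $t$. By the bound on $\partial_tf^N_1$, whenever $t_N\to t$ all limit points of $f^N(t_N)$ equal the same field $F(t)$. Continuous derivatives are determined by the field, so the $\varphi_\alpha^N(t_N)$ converge as well. This proves item 1. Item 2 follows by writing the sums over particles as averages of the $\varphi^N_\alpha$. The map $x\mapsto x^N$ has $[\cdot]_\rho=\rho$, so item 3 follows from Lemma \ref{calc}.

For the last assertion take $f^N=F|_N$. Then use \eqref{sym}, the limit $N^n/\binom{N-1}n\to n!$, and $(\gamma+e_l)!\le2^{|\gamma|}\gamma!$.
\end{proof}

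Item 2 allows us to pass to the limit in the time-integrated form of the equations below. The limiting identity holds first at empirical measures, and then everywhere by continuity.

\begin{lemma}\label{ops}
For an analytic field, $\|\mathcal DF\|_r\le2\|F\|'_r$, $\|D_yF\|_r\le3\|F\|'_r$ and $\|\mathcal BF\|_r\le C\|F\|''_r$. The first two bounds also hold, for bounded momenta, for locally analytic $\mathcal C^1$ fields over $\R^{2d}$.
\end{lemma}
\begin{proof}
Let $f=(F|_{2N})_1$. By the chain rule,
\[
 \mathcal DF(x_1,\mu_x)=2N\,D_{x_{N+1}}f(x,x),\qquad
 \mathcal BF(x_1,\mu_x)=2N\sum_{i=1}^N\tr\big(aD^2_{x_ix_{N+i}}f\big)(x,x).
\]
Restriction to $(x,x)$ does not increase $\|\cdot\|_r$. By symmetry, the norms of the derivatives of $f$ are unchanged if $N+1$ is replaced by any $j\ne1$ in the first formula, or $N+i$ by any $j\notin\{1,i\}$ in the second. In each case there are at least $N$ choices of $j$. Average over them and apply item 2 of Lemma \ref{calc}. Finally, $D_yF(x_1,\mu_x)=D_{x_1}(F|_N)_1-N^{-1}\mathcal DF(x_1,\mu_x)$.
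\end{proof}

\begin{lemma}\label{taylor}
Let $u=(u^v,u^p)$ be equivariant with $[u]_\rho+\max_i\sup|u^p_i|\le A$. There are $r_0,\lambda,C$, depending only on $A$, $\rho$ and the data, such that for $\|f\|_{r_0}\le1/C$,
\begin{equation}\label{tay}
 \mathcal S_N(u+f)=\mathcal S_N(u)+\beta\cdot Df+Zf+\sum_{m\ge2}Q_m(f,\dots,f).
\end{equation}
Here $\beta=b|_N(x,u^p)$, $Z$ is a matrix-valued function, $Q_m$ is $m$-linear, and for $r\le r_0$,
\begin{equation}\label{taybd}
 [\beta]_r\le\lambda r,\qquad\max_l\sum_{l'}\|Z_{ll'}\|_r\le\lambda,\qquad
 \|Q_m(f_1,\dots,f_m)\|_r\le C^m\|f_m\|^+_r\prod_{j<m}\|f_j\|_r.
\end{equation}
\end{lemma}
\begin{proof}
The map $x\mapsto(x,u^p(x))$ has $[\cdot]_r\le Cr$ for $r\le\rho$. For small $r_0$, items 3 and 4 of Lemma \ref{calc} give the bound on $\beta$. By items 2 and 3, each scalar component $\psi$ of $b|_N$ or $g|_N$ satisfies
\[
 \frac1{m!}\sum_{l_1,\dots,l_m}\big\|(\partial_{l_1}\cdots\partial_{l_m}\psi)(x,u^p)\big\|_{2r_0}\le C^m,\qquad m\ge1.
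\]
Put $b_m(f_1,\dots,f_m):=\frac1{m!}D^m_p(b|_N)(x,u^p)[f^p_1,\dots,f^p_m]$, and define $g_m$ likewise. Then, for $r\le r_0$,
\begin{equation}\label{bm}
 \|b_m(f_1,\dots,f_m)\|_r\le C^m\prod_j\|f_j\|_r,\qquad\|b_m(f_1,\dots,f_m)\|^+_r\le C^m\prod_j\|f_j\|^+_r,
\end{equation}
and the same holds for $g_m$. The Taylor series in $p$ converge to $b|_N$ and $g|_N$, because the remainder of order $m$ is at most $|\psi|_{(m)}\|f\|_0^m$. Thus \eqref{tay} holds with $Zf=b_1(f)\cdot Du+g_1(f)$ and
\[
 Q_m=b_m(f_1,\dots,f_m)\cdot Du+g_m(f_1,\dots,f_m)+b_{m-1}(f_1,\dots,f_{m-1})\cdot Df_m.
\]
The bounds follow from $\|h\cdot Df\|_r\le\|h\|_r\|f\|'_r$.
\end{proof}

If $u=W|_N$ and $f_j=F_j|_N$, then $b_m(f_1,\dots,f_m)$ is the restriction of a field, namely of a Taylor coefficient of $b[W+\sum_js_jF_j]$ in $(s_j)$. Hence $Z$ and $Q_m$ act on fields, with the same bounds.

\begin{lemma}\label{lin}
Let $\beta,Z,h$ be continuous in $(t,x)$, with $\beta,Z$ satisfying \eqref{taybd}. Let $r\le r_0$, put $r(t):=re^{-\lambda(T-t)}$, and suppose that $\|f_T\|_r$ and $\sup_t\|h(t)\|_{r(t)}$ are finite. Then
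\[
 \partial_tf+\Delta_Nf+\beta\cdot Df+Zf+h=0,\qquad f(T)=f_T,
\]
has a unique classical solution of polynomial growth, and
\begin{equation}\label{linbd}
 \|f(t)\|_{r(t)}\le e^{\lambda T}\Big(\|f_T\|_r+\int_t^T\|h(s)\|_{r(s)}ds\Big).
\end{equation}
If $\beta,Z$ come from $u=W|_N$ and $h,f_T$ are fields, then $\partial_tf+\mathcal Af+\mathcal T_{b[W]}f+Zf+h=0$, $f(T)=f_T$, has a solution among fields that satisfies \eqref{linbd} for all such $r$.
\end{lemma}
\begin{proof}
Let $X_s(x)$ be the flow of $\Delta_N+\beta\cdot D$ started at time $t$. The noise is additive, so $X$ solves an integral equation path by path. Its Picard iterates all satisfy $[X_s]_{r(t)}\le r(s)$. Indeed, by item 3 of Lemma \ref{calc}, this bound for one iterate gives the bound $r(t)+\int_t^s\lambda r(\tau)d\tau=r(s)$ for the next. Hence $X_s$ satisfies it too.

If $Z=0$, then $f(t)=\E[f_T\circ X_T+\int_t^Th(s)\circ X_s\,ds]$, and item 3 gives \eqref{linbd} without the exponential. In general we treat $Zf$ as a source and iterate. Uniqueness follows from It\^o's formula and Gr\"onwall's inequality. For fields, solve the equation with data $h|_N$ and $f_T|_N$. The solutions are equivariant by uniqueness, and Lemma \ref{comp} applies.
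\end{proof}

\section{A priori estimates and the analyticity of master equations}\label{sec4}
\subsection{A priori estimates on the first order derivatives}
We recall the local theory for fixed $N$. To \emph{cut off at level $R$} means to replace each $p_i$ in $b|_N$ and $g|_N$ by $\chi(p_i)$, where $\chi\in C_c^\infty$ is the identity on $\{|p|\le R\}$. The coefficients then have bounded derivatives of every positive order.

The cut-off system is solved by the usual iteration, freezing $p$ in the coefficients. The maximum principle bounds the first derivatives of the iterates on an interval whose length depends only on $N$, $R$ and $\sup|Dw|$ at its right end. Higher derivatives satisfy linear inequalities on the same interval, and the iterates converge uniformly. So there is a unique regular solution. It is equivariant, and it continues for as long as $Dw$ stays bounded.

Write $\mathcal L_N:=\partial_t+\Delta_N+b|_N(x,p)\cdot D$, and let $b_x,b_p,g_x,g_p$ be the Jacobian matrices of $b|_N$ and $g|_N$. The matrices $Y:=Dw$ and $Y^p:=Dp$ satisfy the Riccati equation
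\begin{equation}\label{ric}
 \mathcal L_NY+Y(b_x+b_pY^p)+g_x+g_pY^p=0.
\end{equation}
By \eqref{blocks}, the four Jacobians and $Y(T)$ have blocks bounded by $C(\delta_{ij}+1/N)$, and hence bounded operator norms. We repeatedly use the Feynman--Kac bound: if $\mathcal L_NM+h=0$ with $M,h$ bounded, then in any norm
\[
 \sup|M(t)|\le\sup|M(t_1)|+\int_t^{t_1}\sup|h(s)|\,ds,\qquad t\le t_1.
\]
In particular $\omega(t):=\sup_x|Y(t,x)|_\op$ satisfies, with $C_R$ independent of $N$,
\begin{equation}\label{short}
 \omega(t)\le\omega(t_1)+C_R\int_t^{t_1}(1+\omega(s))^2ds.
\end{equation}

\begin{proof}[Proof of Proposition \ref{suff}]
For small $T$, cut off at level $\sup|\Phi^p|+1$. The equation for $p$ shows that the cutoff is inactive, and \eqref{short} bounds $Y$.

In the other cases $|p_i|\le\sup|\Phi^p|+T\sup|g^p|$, so a cutoff above this level is inactive. In both cases $g^p_p=b_x^\top$, the matrix $b_p$ is symmetric and nonpositive, and $g^p_x$ and $Y^p(T)$ have nonnegative symmetric parts. Along the diffusion of $\mathcal L_N$ started at $(t,x)$, solve $\dot\xi=b_x\xi+b_p\pi$ with $\pi:=Y^p\xi$. By \eqref{ric}, the drift of $\pi$ is $-g^p_x\xi-g^p_p\pi$. It\^o's formula for $\xi\cdot\pi$ gives
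\[
 \E\int_t^T|b_p\pi_s|^2ds\le-C\,\E\int_t^T\pi_s\cdot b_p\pi_s\,ds\le C\,\xi_t\cdot\pi_t.
\]
Gr\"onwall's inequality, applied to $\pi$ and to $\xi$, yields
\[
 |\pi_t|^2\le C\sup_s\E|\xi_s|^2\le C\big(|\xi_t|^2+|\xi_t||\pi_t|\big).
\]
Thus $|Y^p|_\op\le C$. Now \eqref{ric} is linear in $Y$ with bounded coefficients, so $|Y|_\op\le C$.
\end{proof}

\begin{lemma}\label{entry}
Under Property \ref{lip}, $|D_{x_j}w^N_i|\le C(\delta_{ij}+1/N)$.
\end{lemma}
\begin{proof}
Let $\Pi_i$ be the projection on the coordinates of particle $i$, and set $\mathsf d_iM:=M\Pi_i-\Pi_iM$. The map $\mathsf d_i$ obeys the Leibniz rule and commutes with $\mathcal L_N$. For $i\ne j$ we have $\mathsf d_j\mathsf d_iM=-\Pi_iM\Pi_j-\Pi_jM\Pi_i$. If $M$ is $Y(T)$ or one of the four Jacobians, then
\[
 |\mathsf d_iM|_\op\le CN^{-1/2},\qquad|\mathsf d_j\mathsf d_iM|_\op\le CN^{-1}.
\]
Apply $\mathsf d_i$ to \eqref{ric}. Since $|Y|_\op\le K$, we get $|\mathcal L_N\mathsf d_iY|_\op\le C|\mathsf d_iY|_\op+CN^{-1/2}$. Gr\"onwall's inequality gives $|\mathsf d_iY|_\op\le CN^{-1/2}$.

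Now apply $\mathsf d_j\mathsf d_i$. A term in which the two maps fall on different factors is $O(1/N)$. Hence $|\mathcal L_N\mathsf d_j\mathsf d_iY|_\op\le C|\mathsf d_j\mathsf d_iY|_\op+C/N$, and so $|\mathsf d_j\mathsf d_iY|_\op\le C/N$.
\end{proof}

\subsection{A priori estimates on the derivatives of all orders}
\begin{lemma}\label{allord}
Under Property \ref{lip}, there is $r>0$ with $[w^N(t)]_r\le C$ for $N\ge N_0$ and $t\in[0,T]$.
\end{lemma}
\begin{proof}
Put $A_n(t):=|w^N(t)|_{(n)}$ and $\phi(t,r):=r+\sum_{n\ge1}A_n(t)r^n$, a formal series. By Lemma \ref{entry}, $1+A_1\le\Lambda$ with $\Lambda$ independent of $N$. Choose $M$ so that $|\cdot|_{(n)}\le M^n$ for $\Phi|_N$, and for $b|_N,g|_N$ on $\{\max_i|p_i|<K+1\}$. Set $\Psi(\rho):=M\rho/(1-M\rho)$.

With $\beta=b|_N(x,p)$, each scalar component $w_l$ satisfies
\[
 -\mathcal L_N\partial^\alpha w_l=\partial^\alpha\big(g|_N(x,p)\big)_l+\sum_{l'}\sum_{0\ne\gamma\le\alpha}\binom\alpha\gamma\partial^\gamma\beta_{l'}\,\partial^{\alpha-\gamma}\partial_{l'}w_l.
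\]
Apply the Feynman--Kac bound, divide by $\alpha!$ and sum over $|\alpha|=n$. By Lemma \ref{calc},
\begin{equation}\label{maj}
 A_n(t)\le M^n+\int_t^T\big\{\Psi(\phi)\,\partial_r\phi\big\}_n(s)\,ds,
\end{equation}
where $\{\cdot\}_n$ is the coefficient of $r^n$. For $n\ge2$ the integrand is a polynomial in $A_1,\dots,A_n$ with nonnegative coefficients, and it is affine in $A_n$.

We compare with the scalar problem
\[
 \partial_\tau\bar\phi=\Psi(\bar\phi)\,\partial_r\bar\phi-M\Lambda^2r,\qquad\bar\phi(0,r)=\Lambda r+\sum_{n\ge2}M^nr^n.
\]
Its characteristics solve the holomorphic system $\dot r=-\Psi(\bar\phi)$, $\dot{\bar\phi}=-M\Lambda^2r$. The origin is a fixed point, and the linearized flow preserves the line $\bar\phi=\Lambda r$. The initial curve is tangent to this line. By the inverse function theorem, its image remains a holomorphic graph over a fixed complex disc around $r=0$ for all $\tau\in[0,T]$. Hence $\{\bar\phi\}_1=\Lambda$ and $|\{\bar\phi\}_n|\le C^n$.

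For $n\ge2$, the coefficients of $\bar\phi(T-t,\cdot)$ satisfy \eqref{maj} with equality. Induction on $n$ and Gr\"onwall's inequality give $A_n(t)\le\{\bar\phi\}_n(T-t)\le C^n$.
\end{proof}

\begin{proposition}\label{first}
Under Property \ref{lip}, equation \eqref{M} has a solution $W$ as in item 3 of Theorem \ref{T1}. For some $r>0$,
\begin{equation}\label{rate1}
 \|w^N(t)-W(t)|_N\|_r\le C/N,\qquad N\ge N_0.
\end{equation}
\end{proposition}
\begin{proof}
By Lemma \ref{allord} and \eqref{PN}, the maps $w^N$ satisfy the hypotheses of Lemma \ref{comp}. The limit $W$ is analytic, has $|W^p|\le K$, and solves \eqref{M}. By \eqref{chain}, $f:=w^N-W|_N$ satisfies
\[
 \partial_tf+\Delta_Nf+\beta\cdot Df+Zf+N^{-1}(\mathcal BW)|_N=0,\qquad f(T)=0.
\]
Here $\beta$ and $Z$ are the averages over $\theta\in[0,1]$ of the coefficients in Lemma \ref{taylor} at $u=W|_N+\theta f$. Lemmas \ref{ops} and \ref{lin} give \eqref{rate1}.
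\end{proof}

\subsection{The well-posedness of master equation \eqref{M}}
\begin{proof}[Proof of Theorem \ref{T1}]
Item 1 implies item 3 by Proposition \ref{first}, and item 3 contains item 2.

Let $W$ be as in item 2. Cut off at level $\sup|W^p|+1$ and let $w^N$ be the local solution. By \eqref{chain}, $f=w^N-W|_N$ satisfies $|\mathcal L_Nf|_\infty\le C|f|_\infty+C/N$ pointwise, where $|\cdot|_\infty$ is the maximum over components. It\^o's formula and Gr\"onwall's inequality give
\begin{equation}\label{sup}
 |w^N-W|_N|_\infty\le C/N
\end{equation}
on the interval of existence. So the cutoff is inactive for large $N$.

Let $K_1:=\sup_{N,t,x}|D(W|_N)|_\op<\infty$. By \eqref{short} there is $\eta>0$, independent of $N$ and $t_1$, such that $\omega(t_1)\le K_1+1$ implies that $w^N$ extends to $[t_1-\eta,t_1]$ with $\omega\le K_1+2$. This applies at $t_1=T$.

Suppose that Property \ref{lip} holds on $[t_1,T]$. Proposition \ref{first} gives an analytic solution on this interval, which equals $W$ by \eqref{rate1} and \eqref{sup}. By \eqref{rate1} and \eqref{blocks}, $\omega(t_1)\le K_1+1$ for large $N$. Hence Property \ref{lip} holds on $[t_1-\eta,T]$, with a larger $N_0$. Finitely many steps prove item 1. Uniqueness follows from \eqref{sup}.

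It remains to identify the components. Write $\beta=b|_N(x,p(t,x))$. In the control case all $v_i$ solve the same linear equation, so they equal one function $V_N$. Differentiating that equation shows that $q:=NDV_N-p$ satisfies
\[
 \mathcal L_Nq+(D\beta)^\top q=0,\qquad q(T)=0.
\]
Thus $q=0$, and the equation for $v$ is \eqref{HJBN}. By \eqref{rate1}, $W^v$ does not depend on $y$ and $W^p=\partial_\mu W^v$. So the first line of \eqref{M} is \eqref{HJB}.

In the game case put $z_j=(x_j,p_j)$ and $q_i:=D_{x_i}v_i-p_i$. Differentiating the equation for $v_i$ in $x_i$ gives
\begin{equation}\label{cons}
 \mathcal L_N(D_{x_i}v_i)+(D_{x_i}\beta_i)^\top q_i+g^p(z_i,\mu_z)+N^{-1}E_i(w)=0,
\end{equation}
where
\begin{equation}\label{defE}
 E_i(w):=\sum_j(D_{x_i}z_j)^\top\partial_{\tilde\mu}H(z_i,\mu_z,z_j)+\Gamma_N(\beta,v)_i,\qquad
 \Gamma_N(\beta,v)_i:=N\sum_{j\ne i}(D_{x_i}\beta_j)^\top D_{x_j}v_i.
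\end{equation}
By Lemma \ref{entry}, $E_i(w^N)$ is bounded uniformly in $N$. Also $q(T)=N^{-1}(\mathcal DG)|_N$. Subtracting the equation for $p_i$ from \eqref{cons}, we obtain $|q_i|\le C/N$. Hence $W^p=D_yW^v$, and the first line of \eqref{M} is \eqref{ME}.
\end{proof}

\section{The expansion of particle systems and Nash systems}\label{sec5}
Property \ref{lip} is assumed throughout this section.

\subsection{The growth of formal solutions}
The next lemma covers two situations, indexed by $s\in\{1,2\}$.
\begin{itemize}
\item If $s=1$, the unknown is an equivariant map for one fixed $N\ge N_0$. We take $u=w^N$ in Lemma \ref{taylor} and put $\mathcal L:=\partial_t+\Delta_N+\beta\cdot D+Z$.
\item If $s=2$, the unknown is a field. We take $u=W|_N$ and put $\mathcal L:=\partial_t+\mathcal A+\mathcal T_{b[W]}+Z$.
\end{itemize}

\begin{lemma}\label{formal}
Suppose that $\|\Phi'\|_{r_0}\le C$. For $m\ge0$, let $P_m$ and $P'_m$ be $m$-linear maps, which may depend on time and preserve continuity in time, such that
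\begin{equation}\label{Pm}
 \|P_m(f_1,\dots,f_m)\|_r+\|P'_m(f_1,\dots,f_m)\|_r\le C^{m+1}\prod_j\|f_j\|^+_r,\qquad r\le r_0.
\end{equation}
Then the problem
\begin{equation}\label{hier}
 \mathcal Lf+\sum_{m\ge2}Q_m(f,\dots,f)+\sum_{m\ge0}(\epsilon P_m+\epsilon^2P'_m)(f,\dots,f)+(s-1)\,\epsilon\,\mathcal Bf=0,\qquad f(T)=\epsilon\Phi',
\end{equation}
has a formal solution $f=\sum_{k\ge1}\epsilon^kf^{(k)}$ with $\sup_t\|f^{(k)}(t)\|_{r_1}\le C^k(k!)^{s-1}$. The constants $C$ and $r_1>0$ do not depend on $N$.
\end{lemma}
\begin{proof}
The coefficient of $\epsilon^k$ in \eqref{hier} reads $\mathcal Lf^{(k)}+h^{(k)}=0$, where $h^{(k)}$ involves only $f^{(1)},\dots,f^{(k-1)}$. We solve these equations in turn by Lemma \ref{lin}. Put $\tau=T-t$, and let $|\cdot|_\delta$ and $|\cdot|^+_\delta$ denote $\|\cdot\|_r$ and $\|\cdot\|^+_r$ at $r=(1-\delta)r_0e^{-\lambda\tau}$. We prove by induction that
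\begin{equation}\label{ind}
 |f^{(k)}(t)|_\delta\le\frac{c_k\,(k!)^{s-1}}k\,e^{k\tau}\,\delta^{-s(k-1)},\qquad0<\delta<1,
\end{equation}
for numbers $c_k$ defined below.

Assume \eqref{ind} for an index $j$ and put $n=s(j-1)$. Apply item 2 of Lemma \ref{calc} between the levels $\delta$ and $\delta'=\delta(n+1)/(n+2)$. Since $\delta-\delta'\ge\delta/(2j)$ and $(\delta')^{-n}\le e\,\delta^{-n}$, we get
\[
 |f^{(j)}|^+_\delta\le Cc_j(j!)^{s-1}e^{j\tau}\delta^{-sj}.
\]
If $s=2$, Lemma \ref{ops} gives in the same way $|\mathcal Bf^{(j)}|_\delta\le Cc_j\,(j+1)!\,e^{j\tau}\delta^{-2j}$.

Now consider the terms of $h^{(k)}$. In a term $Q_m(f^{(k_1)},\dots,f^{(k_m)})$ the indices add up to $k$. By \eqref{taybd} the first factor can be estimated by \eqref{ind} itself, so the total power is at most $\delta^{-s(k-1)}$. In a term coming from $P_m$, $P'_m$ or $\mathcal B$ the indices add up to at most $k-1$, and the same power suffices. Moreover $k_1!\cdots k_m!\le k!$. With $c(z):=\sum_{j\ge1}c_jz^j$ we obtain
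\[
 |h^{(k)}|_\delta\le(k!)^{s-1}e^{k\tau}\delta^{-s(k-1)}\bigg\{\frac{(Cc(z))^2+C(z+z^2)}{1-Cc(z)}\bigg\}_k,
\]
and this coefficient involves only $c_1,\dots,c_{k-1}$.

We have $\int_0^\tau e^{k\tau'}d\tau'\le e^{k\tau}/k$, and only $f^{(1)}$ has a nonzero terminal value. Therefore \eqref{linbd} proves \eqref{ind} if we define the $c_k$ by
\[
 c(z)=\frac{(C'c(z))^2+C'(z+z^2)}{1-C'c(z)},\qquad c(0)=0,
\]
for a large $C'$. By the implicit function theorem $c$ is holomorphic near $0$, so $c_k\le C^k$. Taking $\delta=1/2$ completes the proof.
\end{proof}

\subsection{The solvability of the Nash system}
In this subsection we work under the hypotheses of Theorem \ref{T4}. The first sum in \eqref{defE} is then $\partial_\mu H(x_i,p_i,\mu_x,x_i)$. By Lemma \ref{ops} this is a locally analytic field, bounded for bounded momenta. We consider
\begin{equation}\label{NS}
 \partial_tw+\Delta_Nw+\mathcal S_N(w)+N^{-1}\big(0,E(w)\big)=0,\qquad w(T)=(\Phi+N^{-1}\Phi')|_N,\quad\Phi':=(0,\mathcal DG).
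\end{equation}
For a regular solution to \eqref{NS}, identity \eqref{cons} gives $\mathcal L_Nq_i+(D_{x_i}\beta_i)^\top q_i=0$ with $q_i(T)=0$. Hence $p_i=D_{x_i}v_i$, and $(v_i)$ solves \eqref{Nash}.

For equivariant $\beta$ and $j\ne i$, symmetry gives $\|D_{x_i}\beta_j\|_r\le\|\beta\|'_r/(N-1)$. Therefore
\begin{equation}\label{Gam}
 \|\Gamma_N(\beta,v)\|_r\le2\|\beta\|'_r\|v\|'_r.
\end{equation}
By \eqref{bm} and \eqref{Gam}, the terms of degree $m$ in the expansion of $f\mapsto E(u+f)$ satisfy \eqref{Pm}. This holds uniformly in $N$, for every $u$ as in Lemma \ref{taylor}.

Apply Lemma \ref{formal} with $s=1$, these terms as $P_m$, and $P'_m=0$. The formal series has a radius of convergence independent of $N$. For large $N$ we may take $\epsilon=1/N$. All series in the time-integrated form of \eqref{hier} then converge absolutely, and \eqref{tay} applies. Thus $\hat w^N:=w^N+\sum_kN^{-k}f^{(k)}$ is a regular solution to \eqref{NS}. By \eqref{rate1},
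\begin{equation}\label{rate2}
 \|\hat w^N(t)-W(t)|_N\|_r\le C/N,\qquad N\ge N_1.
\end{equation}

For fields $B$ and $F$, the chain rule gives
\[
 \Gamma_N(B|_N,F|_N)=\big(\Gamma(B,F)-N^{-1}(\mathcal DB)^\top\mathcal DF\big)|_N,\qquad
 \Gamma(B,F):=\int\partial_\mu B(y',\mu,y)^\top\partial_\mu F(y,\mu,y')\,\mu(dy').
\]
By Lemma \ref{ops} and \eqref{Gam}, both bilinear terms are bounded by $C\|B\|'_r\|F\|'_r$. Consequently
\begin{equation}\label{Efield}
 \big(0,E((W+f)|_N)\big)=\sum_{m\ge0}\big(P_m+N^{-1}P'_m\big)(f,\dots,f)\big|_N
\end{equation}
for small fields $f$, where $P_m$ and $P'_m$ do not depend on $N$ and satisfy \eqref{Pm}.

\subsection{The estimate on the remainder}
\begin{proof}[Proof of Theorem \ref{T2} and of the expansion in Theorem \ref{T4}]
We treat both systems together. For \eqref{PN} put $w=w^N$, $E=0$ and $\Phi'=0$. For \eqref{NS} put $w=\hat w^N$.

Apply Lemma \ref{formal} with $s=2$ and the maps in \eqref{Efield}, after adding $\mathcal BW$ to $P_0$. Call the coefficients $W^{(j)}$. After decreasing the radius,
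\[
 \|W^{(j)}\|^+_r+\|\mathcal BW^{(j)}\|_r\le C^jj!,\qquad j\ge1.
\]
For $k=1$, estimate \eqref{exp} is \eqref{rate1} or \eqref{rate2}. Let $k\ge2$, and let $c$ be a small constant. If $N<k/c$, the left side of \eqref{exp} is at most $C/N+\sum_{1\le j<k}(Ck/N)^j\le(C'k/N)^k$. So assume that $N\ge k/c$.

Let $f_\epsilon:=\sum_{1\le j<k}\epsilon^jW^{(j)}$, and let $R_\epsilon$ be the left side of \eqref{hier} at $f_\epsilon$. Since $j!\le k^j$ for $j<k$,
\[
 \sum_{1\le j<k}(c/k)^j\big(\|W^{(j)}\|^+_r+\|\mathcal BW^{(j)}\|_r\big)\le2cC.
\]
For small $c$, the terms of $R_\epsilon$ other than $\mathcal Lf_\epsilon$ therefore form a power series in $\epsilon$ whose norms sum to at most $C$ at $\epsilon=c/k$. The coefficients of $R_\epsilon$ of order less than $k$ vanish, and $\mathcal Lf_\epsilon$ has no others. Hence
\[
 \varrho:=\sup_t\|R_{1/N}(t)\|_r\le C\Big(\frac k{cN}\Big)^k.
\]

By \eqref{chain}, \eqref{tay} and \eqref{Efield}, the map $\tilde w:=(W+f_{1/N})|_N$ solves the equation for $w$ with right side $R_{1/N}|_N$. It has the same terminal value as $w$. As in Proposition \ref{first}, the difference $u:=w-\tilde w$ satisfies
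\[
 \partial_tu+\Delta_Nu+\beta\cdot Du+Zu+N^{-1}\big(0,E(w)-E(\tilde w)\big)+R_{1/N}|_N=0,\qquad u(T)=0.
\]
The segment from $\tilde w$ to $w$ satisfies the hypotheses of Lemma \ref{taylor} uniformly in $k$ and $N$. So \eqref{taybd} holds with some new constants $r_0\le r$ and $\lambda$, and $\|E(w)-E(\tilde w)\|_\rho\le C\|u\|^+_\rho$ for $\rho\le r_0$.

Define $|\cdot|_\delta$ as before with these constants, and put $\delta_j=j/(2k)$. Lemma \ref{lin} and item 2 of Lemma \ref{calc} give
\[
 |u(t)|_{\delta_j}\le C\varrho+\frac{Ck}N\int_t^T|u(t')|_{\delta_{j-1}}dt',\qquad1\le j\le k.
\]
We have $|u|_{\delta_0}\le C$ by \eqref{rate1} or \eqref{rate2}. Iterating $k$ times yields
\[
 |u(t)|_{1/2}\le C\varrho\,e^{CkT/N}+C\,\frac{(CkT/N)^k}{k!}\le\Big(\frac{C'k}N\Big)^k,
\]
which is \eqref{exp}.
\end{proof}

\begin{remark}
Suppose that $H(y,p,\mu)=\min_\theta\{\ell(y,\theta,\mu)+\theta\cdot p\}$, where $\theta$ is the drift of a player and $\ell$ is the running cost. The feedbacks $D_pH(x_i,D_{x_i}v_i,\mu_x)$ given by Theorem \ref{T4} are bounded and Lipschitz. By the usual verification argument they form an exact Markovian Nash equilibrium.
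\end{remark}

\section{Recovering master equations from few particles}\label{sec6}
\subsection{The expansion of the sampling error}
\begin{lemma}\label{samp}
Let $F$ be a scalar field with $[F]_r\le A$, and let $|y|\le\kappa$ and $\mu\in\mathcal P^\kappa$. Let $\xi_1=y$, let $\xi_2,\xi_3,\dots$ be independent with law $\mu$, and put $\mu_N=\frac1N\sum_{i\le N}\delta_{\xi_i}$. For every $k\ge1$ there is a polynomial $P$ of degree less than $k$, with $P(0)=F(y,\mu)$, such that
\[
 \big|\E F(y,\mu_N)-P(1/N)\big|\le A\,(Ck/N)^k,\qquad N\ge1.
\]
Here $C$ depends only on $d$, $r$ and $\kappa$.
\end{lemma}
\begin{proof}
We may assume that $A=1$ and $F(y,\mu)=0$. Put $\zeta_i=\delta_{\xi_i}-\mu$ and $\nu=\mu_N-\mu=\frac1N\sum_i\zeta_i$.

\emph{First step.} If a function $J$ of $\mu$ has a bounded and jointly Lipschitz Wasserstein derivative, then it has a linear functional derivative whose gradient is $\partial_\mu J$ \cite[Propositions 5.48 and 5.51]{CD}. We may take it to be $\int_0^1\partial_\mu J(\mu,\theta x)\cdot x\,d\theta$. Applying this repeatedly, we get
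\[
 \frac{d^n}{ds^n}F(y,\mu+s\nu)=\int F_n(\mu+s\nu,\cdot)\,d\nu^{\otimes n},
\]
where
\[
 F_n(m,x_1,\dots,x_n):=\int_{[0,1]^n}\partial^n_\mu F(y,m,\theta_1x_1,\dots,\theta_nx_n)[x_1,\dots,x_n]\,d\theta.
\]
We use Taylor's formula at $s=0$, with remainder of order $2k$. The expectation of the term of order $n\ge1$ is
\[
 \frac1{n!\,N^n}\sum_{i_1,\dots,i_n}\E\int F_n(\mu,\cdot)\,d\zeta_{i_1}\cdots d\zeta_{i_n}.
\]
A summand depends only on which indices equal $1$ and on the partition $\pi$ that records coincidences among the others. Each such pattern occurs $(N-1)\cdots(N-|\pi|)$ times. It contributes zero if $\pi$ has a singleton, so only $|\pi|\le n/2$ matters. Hence the expected Taylor polynomial equals $\tilde P(1/N)$, where $\tilde P$ is a polynomial of degree less than $2k$ with $\tilde P(0)=0$.

\emph{Second step.} Let $B=\max(1,2/r)$. By \eqref{fact},
\[
 |\partial^{\gamma_1}_{x_1}\cdots\partial^{\gamma_n}_{x_n}F_n|\le n!\,B^n\prod_j\gamma_j!\,B^{|\gamma_j|}\,(d+|x_j|_1).
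\]
Partition $\R^d$ into cubes $Q$ of side $1/B$ with centers $y_Q$, and define the seminorm
\[
 \|\nu\|_*:=\sum_Q(d+|y_Q|_1)\sum_{\gamma\in\mathbb N^d}B^{|\gamma|}\Big|\int_Q(x-y_Q)^\gamma\,\nu(dx)\Big|.
\]
Expanding $F_n$ on each product of cubes gives $|\int F_n(m,\cdot)\,d\nu^{\otimes n}|\le n!\,(B\|\nu\|_*)^n$, uniformly in $m$.

Let $S:=\|\sum_i\zeta_i\|_*=N\|\nu\|_*$. We have $\|\zeta_i\|_*\le C(1+|\xi_i|)$. Bounding each centered term by its standard deviation,
\[
 \E S\le C+2^d\sqrt N\sum_Q(d+|y_Q|_1)\,\mu(Q)^{1/2}\le C\sqrt N.
\]
As in \cite{Yu}, the increments of the martingale $\E[S\,|\,\xi_1,\dots,\xi_i]$ are bounded by $\|\zeta_i\|_*+\E\|\zeta_i\|_*$. They are therefore conditionally sub-Gaussian, and $\E e^{\theta(S-\E S)}\le e^{CN\theta^2}$ for all real $\theta$. Thus $\E S^{2k}\le(CkN)^k$, and
\begin{equation}\label{Ptil}
 \big|\E F(y,\mu_N)-\tilde P(1/N)\big|\le\E\big(B\|\nu\|_*\big)^{2k}\le(Ck/N)^k.
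\end{equation}

\emph{Third step.} It remains to lower the degree. Write $\tilde P(\epsilon)=\sum_j\pi_j\epsilon^j$. Since $F$ is Lipschitz, $|\E F(y,\mu_N)|\le C$. By \eqref{Ptil}, the polynomial $z^{2k}\tilde P(1/z)$ is bounded by $C^kk^{2k}$ at $z=k,\dots,3k$. On the circle $|z|=k$, the moduli of the Lagrange polynomials for these nodes sum to at most
\[
 \sum_{i=0}^{2k}\frac{(4k)^{2k}}{i!\,(2k-i)!}\le(4e)^{2k}.
\]
Cauchy's estimate then gives $|\pi_j|\le C^kk^j$.

Put $P(\epsilon)=\sum_{j<k}\pi_j\epsilon^j$. If $N\ge k$, the discarded terms sum to at most $kC^k(k/N)^k$. If $N<k$, both $|P(1/N)|$ and $|\E F(y,\mu_N)|$ obey this bound. Together with \eqref{Ptil}, this proves the lemma.
\end{proof}

\subsection{The recovery formula}
\begin{proof}[Proof of Theorem \ref{T3} and end of the proof of Theorem \ref{T4}]
Integrate \eqref{exp} in $x_2,\dots,x_N$. Apply Lemma \ref{samp} to each component of $W^{(j)}(t)$, with $k-j$ in place of $k$. The resulting errors sum to at most
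\[
 \sum_{j<k}C^{j+1}j!\,N^{-j}(Ck/N)^{k-j}\le(C'k/N)^k.
\]
So there is a polynomial $P$ of degree less than $k$, with $P(0)=W(t,y,\mu)$, such that
\[
 |\bar w^N(t,y,\mu)-P(1/N)|\le(Ck/N)^k,\qquad N\ge N_0.
\]
Let $\omega_j=(-1)^{k-j}j^k/(j!\,(k-j)!)$. For $0\le m<k$, the sum $\sum_{j=1}^k\omega_jj^{-m}$ is $1/k!$ times the $k$-th forward difference of $z^{k-m}$ at $0$. It equals $1$ for $m=0$ and vanishes otherwise. Hence $\sum_j\omega_jP(1/(jL))=P(0)$, and the left side of \eqref{rec} is at most
\[
 \sum_{j=1}^k\frac{j^k}{j!\,(k-j)!}\Big(\frac{Ck}{jL}\Big)^k\le\frac{2^k}{k!}\Big(\frac{Ck}L\Big)^k\le\Big(\frac{2eC}L\Big)^k.
\]
Only the expansion was used, so the argument applies to $\hat w^N$ as well.
\end{proof}

\begin{remark}
The weights satisfy $\sum_j|\omega_j|\le(2e)^k$. To reach accuracy $\varepsilon$, it is therefore enough to know the averages to an accuracy that is a fixed power of $\varepsilon$. Theorem \ref{T3} bounds the dimension of the equations to be solved. It is not a bound on running time.
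\end{remark}

\subsection{The lower bounds}
\begin{proof}[Proof of Proposition \ref{lower}]
Here $b=g=0$, so $w^N(t)$ is a Gaussian convolution of $\Phi|_N$. Property \ref{lip} follows from Lemma \ref{ops} and \eqref{blocks}. Also $V(0,\mu)=U(\mu*\mathcal N(0,I_d))$.

Let $m(\mu)$ be the first coordinate of the mean of $\mu$, and let $X$ be a standard normal variable. If $U=\psi\circ m$, then $\|U\|_r\le\|\psi\|_r$ and
\[
 V(0,\delta_0)=\psi(0),\qquad V_n(0,0)=\E\,\psi(X/\sqrt n).
\]
If $\psi$ is even, the momentum component of $\bar w^n(0,0,\delta_0)$ vanishes.

For item 1 take $\psi(x)=(1+x^2)^{-1}$. The coefficient of $n^{-k}$ in the expansion of $V_n(0,0)$ is $(-1)^k\E X^{2k}$, and $\E X^{2k}\ge k!$.

For item 2 write
\[
 \prod_{n=1}^N\big(e^{-ns}-e^{-1}\big)=\sum_j\gamma_je^{-js},\qquad\psi(x):=2^{-N}e^{-N-1}\sum_j\gamma_j\cos(\sqrt{2j}\,x).
\]
Then $\sum_j|\gamma_j|\le2^N$ and $\sqrt{2j}\le N+1$, so $\|\psi\|_1\le1$. Since $\E\cos(\sqrt{2js}\,X)=e^{-js}$, the number $V_n(0,0)$ is a multiple of the product at $s=1/n$. It vanishes for $n\le N$. On the other hand, $\psi(0)=2^{-N}e^{-N-1}(1-e^{-1})^N\ge e^{-4N}$.

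For item 3 choose $N+1$ distinct vectors $k_0,\dots,k_N$ in $\{0,\dots,\lfloor N^{1/d}\rfloor\}^d$, and set
\[
 J(\mu):=\det\Big(\int e^{{\rm i}(k_j-k_l)\cdot x}\,\mu(dx)\Big)_{0\le j,l\le N}.
\]
The matrix is Hermitian, and its rank is at most $n$ when $\mu$ is supported on $n$ points. So $J$ is real, and $J|_n=0$ for $n\le N$. By item 1 of Lemma \ref{calc},
\[
 \|J\|_1\le(N+1)!\,e^{d(N+1)N^{1/d}}\le\exp\big(C_dN^{1+1/d}\big).
\]
If $\mu$ is uniform on $[0,2\pi]^d$, the matrix at $\mu*\mathcal N(0,I_d)$ is the identity. Thus $U=J/\|J\|_1$ has the required properties.
\end{proof}

\end{document}
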